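# Finite-sample model selection in valued stochastic blockmodels and the detection threshold for merged blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of blocks in a valued stochastic blockmodel (SBM) can be chosen as the smallest number that a goodness-of-fit test does not reject. Almendra-Hernández, Bakenhus, Karwa, Ogawa and Petrović (2025) support this rule by stating that merging two blocks raises the expectation of a chi-square statistic from order $n$ to order $n^2$. We determine when that statement holds; it fails for the balanced planted partition. We then construct a polynomial-time test that has level $\alpha$ for every $n$, every valued SBM and every latent block assignment. Its power is studied for labeled SBMs with a bounded number of blocks, from dense networks down to bounded degree. When two blocks are close and the others are distinguishable, a chi-square noncentrality of order $\sqrt{n\log(1/\alpha)}$ suffices to select the right model. A total distance between the two blocks above a constant also suffices. If both conditions fail by a constant factor, no valid rule succeeds. When $r$ blocks are close, the critical distance is of order $n^{-1/(4r-4)}$.

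## 1 Introduction

The stochastic blockmodel (Holland et al., 1983) groups the nodes of a network into blocks and lets the law of each dyad depend only on the blocks of its endpoints. Its valued versions allow a dyad to carry a count or a label (Mariadassou et al., 2010; Heimlicher et al., 2012). Extending Karwa et al. (2024), Almendra-Hernández et al. (2025) give conditional tests for these models that are exact when the block assignment is specified in advance.

*We are concerned with choosing the number of blocks when the assignment is latent.* Theorems 6.4 and 6.5 of Almendra-Hernández et al. (2025) treat this question for dense labeled SBMs with fixed parameters. They state that the conditional expectation of the block-corrected chi-square statistic is $O_p(n)$ with the correct blocks and $\Omega_p(n^2)$ after two blocks are merged. These statements do not bound the error of the selected model, and they do not cover underfitted assignments other than merges. They also leave open how small the effect of a merge can be and still be detected.

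*Existing guarantees for the number of blocks require the blocks to be far apart.* Available methods include penalized likelihood (Wang and Bickel, 2017; Cerqueira et al., 2026), spectral tests (Lei, 2016; Wu et al., 2026), stepwise goodness-of-fit tests (Jin et al., 2023; Zhang and Amini, 2023) and universal inference (Yanchenko et al., 2026). The consistency results we know for them apply when almost all nodes can be classified correctly. For the null hypothesis of a *single* block, Cammarata and Ke (2023) show that far weaker signals are detectable, and they find the phase transition. With more blocks the null hypothesis contains a latent assignment of its own. That assignment need not be estimable, and errors in estimating it can exceed the signal.

*Contributions.* Section 2 identifies the noncentrality $n\delta_{ab}^2$ that merging blocks $a$ and $b$ adds to the chi-square statistic. For fixed parameters, the $\Omega_p(n^2)$ conclusion holds exactly when $\delta_{ab}\ne0$, and distinct blocks can have $\delta_{ab}=0$.

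Section 3 therefore builds a different test from counts of the same kind. It runs in polynomial time and needs no upper bound on the number of blocks. The selected number $\hat k$ exceeds the true number with probability at most $\alpha$, for every $n$ and all parameter values (Theorem 3.2).

Sections 4 and 5 prove the main result, Theorem 5.1. All underfitted models are rejected once an explicit signal $\Lambda$ exceeds $C\sqrt{n\log(1/\alpha)}$. No consistent estimator of the assignment is assumed.

Section 6 gives matching lower bounds. For a merged pair with the other blocks distinguishable, the required noncentrality drops from $n^2$ to $\sqrt n$, and our condition is optimal up to constants at each parameter value (Theorem 6.3). We also obtain the optimal rate for $r$ nearly coincident blocks. Section 7 lists what remains open.

## 2 Blockmodels and distances between blocks

### 2.1 Valued and labeled SBMs

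**Definition 2.1 (Valued SBM).** A symmetric loopless network $G=(G_{uv})$ on $[n]$, $n\geq2$, follows a *valued SBM* with assignment $z\in[k]^n$ if the $G_{uv}$, $u<v$, are independent and the law of $G_{uv}$ depends only on $\{z_u,z_v\}$. We write $H_j$ for the hypothesis that this holds for some $z\in[j]^n$.

We take dyad values in a finite label set $[L]$. Other data, such as Poisson counts, are first passed through any fixed map into $[L]$, which preserves each $H_j$. The law of a dyad between blocks $a$ and $b$ is then a probability vector $\theta_{ab}=(\theta_{ab}^{(\ell)})_{\ell\le L}$. We write $\mathrm{LSBM}(n,\pi,\theta)$ for the model in which the $z_u$ are drawn independently from $\pi$. All parameters may depend on $n$.

**Definition 2.2 (Regular model).** Let $q\ge2$ be an integer and $\rho_\ell=\max_{a,b}\theta_{ab}^{(\ell)}$. The model $\mathrm{LSBM}(n,\pi,\theta)$ is *$q$-regular* if, for all $a,b,\ell$,
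$$k,L\le q,\qquad \pi_a\ge 1/q,\qquad \theta^{(\ell)}_{ab}\ge\rho_\ell/q,\qquad n\rho_\ell\ge1/q .$$

Each label may thus have its own density, anywhere between order $1/n$ and order $1$. Regularity is not needed for the level of our test. Below, $c$ and $C$ denote positive constants that may change from line to line and depend only on $q$ unless stated otherwise.

For $\Delta\in\mathbb R^L$ put $\|\Delta\|_n=\max_\ell\sqrt{n/\rho_\ell}\,|\Delta^{(\ell)}|$. For blocks $a\ne b$ and $S\subseteq[k]$ define
$$d_{ab}=\max_{y\in[k]}\|\theta_{ay}-\theta_{by}\|_n,\qquad \delta_{ab}(S)=\Big\|\sum_{y\in S}\pi_y(\theta_{ay}-\theta_{by})\Big\|_n\le d_{ab}.$$
We call $d_{ab}$ the *total distance*. The quantity $\delta_{ab}(S)$ compares the expected label counts from a node of $a$ and from a node of $b$ into the blocks in $S$. If the blocks in a set $I\ni a,b$ are merged, the difference still visible in node-to-block counts is
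$$\delta^I_{ab}=\max\Big\{\delta_{ab}(I),\ \max_{y\notin I}\delta_{ab}(\{y\})\Big\},\qquad \delta_{ab}:=\delta_{ab}^{\{a,b\}} .$$

### 2.2 The chi-square statistic under a merged block assignment

For a node $u$ and a set of nodes $A$, let $m_{uA}^{(\ell)}$ count the $v\in A\setminus\{u\}$ with $G_{uv}=\ell$. Let $T_z(G)$ be the sufficient statistic, which counts the dyads of each label between each pair of blocks. Let $\tilde z$ be obtained from $z$ by merging $a$ and $b$. The statistic analyzed in Section 6 of Almendra-Hernández et al. (2025) is
$$\chi^2_{BC}(G,\tilde z)=\sum_{u,A,\ell}\frac{(m^{(\ell)}_{uA}-e^{(\ell)}_{uA})^2}{e^{(\ell)}_{uA}} .$$
Here $A$ runs over the blocks of $\tilde z$, the fitted count $e^{(\ell)}_{uA}$ is the average of $m^{(\ell)}_{vA}$ over all $v$ with $\tilde z_v=\tilde z_u$, and $0/0=0$.

**Proposition 2.3.** *Along any sequence of $q$-regular models,*
$$c\,n\delta_{ab}^2-O_p(n)\ \le\ \mathbb E\big[\chi^2_{BC}(G,\tilde z)\mid z,T_z(G)\big]\ \le\ C\,n\delta_{ab}^2+O_p(n).$$

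*Proof.* Let $n_y$ be the size of block $y$ of $z$, and let $\bar m^{(\ell)}_{yA}$ be the average of $m^{(\ell)}_{uA}$ over that block. This average is determined by $(z,T_z(G))$. By symmetry it is the conditional mean of $m^{(\ell)}_{uA}$ when $z_u=y$. Writing $e^{(\ell)}_A$ for the fitted count in the merged block, we have
$$\chi^2_{BC}(G,\tilde z)=\frac{n_an_b}{n_a+n_b}\sum_{A,\ell}\frac{(\bar m^{(\ell)}_{aA}-\bar m^{(\ell)}_{bA})^2}{e^{(\ell)}_A}+\sum_{u,A,\ell}\frac{(m^{(\ell)}_{uA}-\bar m^{(\ell)}_{z_uA})^2}{e^{(\ell)}_{uA}} .$$
Conditionally, $m^{(\ell)}_{uA}$ is a sum of independent hypergeometric variables, so its variance is at most its mean. The second sum therefore has conditional expectation at most $nkL$.

The first term is determined by $(z,T_z(G))$. If $A$ is the union of the blocks in $S$, Chebyshev's inequality gives
$$\bar m^{(\ell)}_{aA}=n\sum_{y\in S}\pi_y\theta^{(\ell)}_{ay}+O_p(\sqrt n\rho_\ell+\sqrt{\rho_\ell}),$$
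and likewise for $b$. The error is both $O_p(\sqrt{n\rho_\ell})$ and $o_p(n\rho_\ell)$. So, with probability tending to one, $e_A^{(\ell)}\asymp n\rho_\ell$ and the first term is within constant factors of $n(\delta_{ab}+O_p(1))^2$. ∎

We call $n\delta_{ab}^2$ the *noncentrality* of the merge. For fixed $(\pi,\theta)$ it is either zero or of order $n^2$.

**Example 2.4 (Balanced planted partition).** Let $\pi$ be uniform. Let $\theta_{xy}$ equal one fixed positive vector when $x=y$ and another when $x\neq y$. Then $\delta_{ab}=0$ for every pair, so the expectation above is $O_p(n)$. Theorem 6.5 of Almendra-Hernández et al. (2025) therefore needs the extra hypothesis $\delta_{ab}\neq0$. In its proof, a term $-n_i\hat\theta^{(l)}_{i,k-1}$ is lost when the conditional moments are substituted. That degree-based statistics miss this model was already noted by Cammarata and Ke (2023).

## 3 Testing the number of blocks under a latent assignment

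Suppose that a node is described twice, using its dyads to two disjoint sets of other nodes. The two descriptions are independent given its block. With $k$ blocks, the contingency table of the two descriptions has an expectation of rank at most $k$, however poor the descriptions are. This principle is known for finite mixtures (Allman et al., 2009; Kasahara and Shimotsu, 2014), and Kwon and Mbakop (2021) use it with finite-sample guarantees. Our task is to find descriptions that lose only a constant factor of the distance between two blocks, even when no block can be recovered.

### 3.1 Construction of the table

The construction is a randomized form of color refinement (Weisfeiler and Leman, 1968). Counting dyads into clusters estimated from separate nodes follows Zhang and Amini (2023). The random signs are the binary Fourier features of Raginsky and Lazebnik (2009).

**Algorithm 1: The table of order $q$.**

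*Input:* a network $G$ with labels in $[L]$, and an integer $q\ge2$.
*Output:* a $2^q\times2^q$ table $X$.

1. Assign the nodes independently and uniformly to $M=q^2(q+1)$ *groups*, arranged in $q+1$ *layers* of $q^2$ groups each. Give all nodes of layer 1 the same *color*.
2. For $t=1,\dots,q$, do the following for each group $W$ of layer $t$.
   - (a) For each $\ell$, take the graph formed by the label-$\ell$ dyads inside $W$, and let $\sigma_\ell^2$ be one plus its average degree. Delete all edges at the $\lfloor|W|/(q\sigma_\ell^2)\rfloor$ nodes of largest degree. Truncate the singular value decomposition of the resulting adjacency matrix at rank $q$. Cluster the rows into at most $q$ clusters by a constant-factor approximation to $q$-means (Kanungo et al., 2004).
   - (b) Partition $W$ into *cells*. Two nodes share a cell if they have the same color and lie in the same cluster for every $\ell$. An empty group has no cells.
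   - (c) Draw independently a phase $\varphi$ uniform on $[0,2\pi]$ and, for each cell $A$ and label $\ell$, a frequency $\omega_{A\ell}$ uniform on $[0,1/\sigma_\ell]$.
   - (d) For each node $u$ of layer $t+1$, draw independently a sign $\xi_{uW}\in\{\pm1\}$ with mean $\cos\big(\varphi+\sum_{A,\ell}\omega_{A\ell}m^{(\ell)}_{uA}\big)$.

   The color of a node $u$ of layer $t+1$ is the list $\xi_u$ of its $q^2$ signs.
3. Cross-classify the nodes of layer $q+1$ by their first $q$ signs and their next $q$ signs. Return the table $X$ of counts.

Let $\mathcal A_t$ be the $\sigma$-field generated by $z$, the groups, the dyads with both endpoints in layers $1,\dots,t$, and the colors, cells, phases and frequencies of those layers. Different signs use disjoint sets of dyads. Hence, given $\mathcal A_t$, all signs $\xi_{uW}$ of layer $t+1$ are independent, and $\xi_{uW}$ has mean $g_W(z_u)$, where
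$$g_W(a)=\operatorname{Re}\big(e^{\mathrm i\varphi}\psi_a\big),\qquad \psi_a=\prod_{v\in W}\sum_\ell\theta^{(\ell)}_{az_v}e^{\mathrm i\omega_{A(v)\ell}} \tag{1}$$
and $A(v)$ is the cell of $v$.

### 3.2 The $p$-value and the selection rule

Let $R_{j,q}$ be the Frobenius distance from the table of order $q$ to the matrices of rank at most $j$. For $\alpha\in(0,1)$ define
$$p_j=1\wedge\min_{2\le q\le n}q^2\exp\Big\{-\Big(\frac{R_{j,q}}{\sqrt n}-1\Big)_+^2\Big\},\qquad \hat k=\min\{j\ge1:\ p_j>\alpha\}. \tag{2}$$
The sequence $p_j$ is nondecreasing. Each table has at most $n$ nonzero rows and columns. Hence $p_n=1$, and $\hat k$ is computable in time polynomial in $n$ and $L$ (with exact arithmetic and singular value decompositions).

**Lemma 3.1.** *Let $N_a$ be the number of nodes of block $a$ in layer $q+1$. Let $\mathbf p'_a,\mathbf p''_a\in\mathbb R^{2^q}$ be the laws, given $\mathcal A_q$, of the first $q$ and the next $q$ signs of such a node. Then*
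$$\bar X:=\mathbb E[X\mid\mathcal A_q]=\sum_{a=1}^kN_a\,\mathbf p'_a(\mathbf p''_a)^\top,$$
*and $\mathbb P\big(\|X-\bar X\|_F\ge(1+\gamma)\sqrt n\big)\le e^{-\gamma^2}$ for every $\gamma\ge0$.*

*Proof.* Given $\mathcal A_q$, the table is a sum of at most $n$ independent matrices, each with one entry equal to $1$ and the others $0$. The row and column of that entry are independent, which gives the formula for $\bar X$. Also $\mathbb E[\|X-\bar X\|_F^2\mid\mathcal A_q]\le n$. Changing one summand changes $\|X-\bar X\|_F$ by at most $\sqrt2$, so the bounded differences inequality gives the tail bound. ∎

**Theorem 3.2 (Finite-sample validity).** *For every $n$, every valued SBM with assignment $z\in[k]^n$, and every $\alpha\in(0,1)$,*
$$\mathbb P(p_k\le\alpha)=\mathbb P(\hat k>k)\le\alpha .$$

*Proof.* By Lemma 3.1, $\bar X$ has rank at most $k$, so $R_{k,q}\le\|X-\bar X\|_F$. Take $\gamma^2=\log(q^2/\alpha)$ and sum over $q$. This gives $\mathbb P(p_k\le\alpha)\le\sum_{q\ge2}\alpha/q^2\le\alpha$. The two events coincide because $p_j$ is nondecreasing. ∎

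Thus $p_j$ is a valid $p$-value for the whole composite hypothesis $H_j$, and $\hat k$ is a lower confidence bound for $k$.

## 4 Separation of blocks by the random signs

In this section the model is $q$-regular and Algorithm 1 is run with the same $q$. We bound $|g_W(a)-g_W(b)|$ from below.

Call a group $W$ in layers $1,\dots,q$ *typical* if it contains at least $n/(2qM)$ nodes of each block and
$$|W|\rho_\ell/(2q)\le\sigma_\ell^2\le1+2|W|\rho_\ell\qquad\text{for all }\ell.$$
In that case $\sigma_\ell^2\asymp n\rho_\ell$. The node counts, and the edge counts given the nodes, have means at least $cn$ and variances at most their means. So all these groups are typical with probability $1-O(1/n)$.

A group has at most $q^q2^{q^2}$ cells. For $a\ne b$, we measure how well they distinguish $a$ from $b$ by
$$s_{ab}(W)=\max_{A,\ell}\frac{|\Gamma_{A\ell}|}{\sqrt{n\rho_\ell}},\qquad \Gamma_{A\ell}=\sum_{v\in A}\Delta^{(\ell)}_{z_v},\qquad \Delta_y=\theta_{ay}-\theta_{by}.$$

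The first lemma treats distant blocks by the usual analysis of spectral clustering (cf. Lei and Rinaldo, 2015). It uses the following result of Le et al. (2017, Theorem 2.1). Consider a graph on $m$ nodes with independent edges whose largest probability is $\lambda/m$. With probability at least $1-1/m$, the following holds for every set of at most $10m/\lambda$ nodes. If the edges at those nodes are deleted and the remaining maximal degree is $\lambda'$, then the new adjacency matrix is within $O(\sqrt\lambda+\sqrt{\lambda'})$ of the original expected adjacency matrix in operator norm. The implied constant is absolute.

**Lemma 4.1.** *There is a constant $D=D(q)\ge2$ such that, with probability $1-O(1/n)$, every group $W$ in layers $1,\dots,q$ is typical and satisfies $s_{ab}(W)\ge c\,d_{ab}$ whenever $d_{ab}\ge D$.*

*Proof.* Condition on $z$ and on groups that contain at least $n/(2qM)$ nodes of each block. Fix $W$ and $\ell$, and put $m=|W|$ and $\lambda=m\rho_\ell\geq c$. If $W$ is typical, the number $h$ of trimmed nodes satisfies $h\le2m/\lambda$ and $h+1\ge h_0:=\lceil c_0m/\lambda\rceil$, for a small constant $c_0\le\lambda$.

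The number of edges meeting a fixed set of $h_0$ nodes has mean at most $\lambda h_0$. By Chernoff's bound, the probability that some such set meets more than $C_0\lambda h_0$ edges is at most
$$(e\lambda/c_0)^{h_0}(e/C_0)^{C_0\lambda h_0}\le e^{-\lambda h_0}\le e^{-c_0m}$$
for a large constant $C_0$. Outside this event the $h_0$-th largest degree is at most $2C_0\lambda$, and so is every degree after trimming.

Let $\Theta=(\theta^{(\ell)}_{z_uz_v})_{u,v\in W}$, which differs from the expected adjacency matrix only on the diagonal. The trimmed matrix is within $C\sqrt{n\rho_\ell}$ of $\Theta$ in operator norm. This follows from the result just quoted when $\lambda\ge1$, and from the row sums when $\lambda<1$. Since $\Theta$ has rank at most $q$, the rank-$q$ truncation $\hat\Theta$ satisfies $\|\hat\Theta-\Theta\|_F^2\le Cn\rho_\ell$.

Let $\Pi_0$ and $\Pi$ be the orthogonal projections onto the vectors that are constant on the clusters and on the cells, respectively. The $q$-means cost of the clusters is $\|\hat\Theta-\Pi_0\hat\Theta\|_F^2$. The cost of the true blocks is at most $\|\hat\Theta-\Theta\|_F^2$. Since the cells refine the clusters,
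$$\|\Theta-\Pi\Theta\|_F^2\le\|\Theta-\Pi_0\Theta\|_F^2\le Cn\rho_\ell .$$
Every column of $\Theta$ is repeated at least $cn$ times. Hence the vector $f=(\Delta^{(\ell)}_{z_v})_{v\in W}$, a difference of two columns, satisfies $\|f-\Pi f\|_2^2\le C\rho_\ell$.

Now let $\ell$ attain the maximum in $d_{ab}$. Then $\|f\|_\infty=d_{ab}\sqrt{\rho_\ell/n}$ and $\|f\|_2^2\ge cn\|f\|_\infty^2=c\,d_{ab}^2\rho_\ell$. If $d_{ab}\ge D$ with $D$ large enough, then
$$\tfrac12\|f\|_2^2\le\|\Pi f\|_2^2=\sum_A\frac{\Gamma_{A\ell}^2}{|A|}\le\|f\|_\infty\sum_A|\Gamma_{A\ell}| .$$
Thus $\sum_A|\Gamma_{A\ell}|\ge c\,d_{ab}\sqrt{n\rho_\ell}$. The claim follows because the number of cells is bounded. ∎

The next lemma shows that a single sign retains a constant fraction of what the cells see.

**Lemma 4.2.** *Let $n\geq C$. Condition on everything generated before step 2(c) for a typical group $W$. Suppose that $s:=s_{ab}(W)>0$ and $s\ge C_1d_{ab}/\sqrt n$, where $C_1=C_1(q)$ is a large constant. Then for every $\gamma\in(0,1)$, with probability at least $1-C\gamma$,*
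$$|g_W(a)-g_W(b)|\ge c\,\gamma^2(1\wedge s).$$

*Proof.* Write the factors of $\psi_a$ in (1) as $1+\zeta_{av}$, where $\zeta_{av}=\sum_\ell\theta^{(\ell)}_{az_v}(e^{\mathrm i\omega_{A(v)\ell}}-1)$. Since $\omega_{A\ell}\le C/\sqrt{n\rho_\ell}$, we have
$$|\zeta_{av}|,|\zeta_{bv}|\le C/\sqrt n\le\tfrac12,\qquad \operatorname{Re}\zeta_{av}\ge-C/n,\qquad |\zeta_{av}-\zeta_{bv}|\le Cd_{ab}/n. \tag{3}$$
In particular $|\psi_a|\ge(1-C/n)^n\ge c$. Put
$$\Phi=\sum_{v\in W}\operatorname{Im}\big[\log(1+\zeta_{av})-\log(1+\zeta_{bv})\big].$$
This is an argument of $\psi_a/\psi_b$, so
$$|\psi_a-\psi_b|=|\psi_a|\,|1-\psi_b/\psi_a|\ge c\operatorname{dist}(\Phi,2\pi\mathbb Z). \tag{4}$$

Let $(A,\ell)$ attain the maximum defining $s$. Fix all frequencies except $\omega=\omega_{A\ell}$. Then
$$\frac{\partial\Phi}{\partial\omega}=\sum_{v\in A}\operatorname{Re}\bigg[e^{\mathrm i\omega}\Big(\frac{\theta^{(\ell)}_{az_v}}{1+\zeta_{av}}-\frac{\theta^{(\ell)}_{bz_v}}{1+\zeta_{bv}}\Big)\bigg].$$
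The difference in parentheses equals
$$\Delta^{(\ell)}_{z_v}-\frac{\Delta^{(\ell)}_{z_v}\zeta_{av}}{1+\zeta_{av}}+\frac{\theta^{(\ell)}_{bz_v}(\zeta_{bv}-\zeta_{av})}{(1+\zeta_{av})(1+\zeta_{bv})}.$$
By (3), the last two terms are $O(d_{ab}\sqrt{\rho_\ell}/n)$. Therefore $\partial\Phi/\partial\omega=\Gamma_{A\ell}\cos\omega+O(d_{ab}\sqrt{\rho_\ell})$.

We have $\cos\omega\geq1/2$ because $\sigma_\ell\ge1$, and $|\Gamma_{A\ell}|\ge C_1d_{ab}\sqrt{\rho_\ell}$ by assumption. For large $C_1$ the derivative thus has constant sign, and its modulus lies between $|\Gamma_{A\ell}|/4$ and $2|\Gamma_{A\ell}|$. As $|\Gamma_{A\ell}|/\sigma_\ell\asymp s$, the variable $\Phi$ has density at most $C/s$ and ranges over an interval of length at most $Cs$. Consequently
$$\mathbb P\big(\operatorname{dist}(\Phi,2\pi\mathbb Z)\le\gamma(1\wedge s)\big)\le\frac Cs(1+s)\,\gamma(1\wedge s)\le C\gamma .$$
Finally, $\varphi$ is uniform and independent of the frequencies, so $|g_W(a)-g_W(b)|\ge\gamma|\psi_a-\psi_b|$ except with probability at most $\gamma$. Combine these two bounds with (4). ∎

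It remains to treat close blocks. We need counts into unions of true blocks, whereas the cells may misclassify a constant fraction of the nodes. The resulting bias could cancel a signal of order $n^{-1/4}$. We remove it by showing that the indicator of a union of blocks has an exactly unbiased estimator that is a function of the color. The following recursion records the size of this estimator.

**Definition 4.3 (Separation coefficients).** For $a\neq b$ set $\varepsilon^{(0)}_{ab}=0$. For $t\ge1$ set $\varepsilon^{(t)}_{ab}=1$ if $d_{ab}\ge D$, and otherwise
$$\varepsilon^{(t)}_{ab}=1\wedge\max_{S\subseteq[k]}\ \delta_{ab}(S)\prod_{x\in S,\ y\notin S}\varepsilon^{(t-1)}_{xy},$$
where an empty product equals $1$. Write $\varepsilon_{ab}=\varepsilon^{(q)}_{ab}$.

By induction, $\varepsilon_{ab}^{(t)}$ is nondecreasing in $t$. The first round separates blocks that are far apart or differ in expected degree. Later rounds also use counts into sets of blocks that have already been separated from the rest.

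**Lemma 4.4.** *For every $\beta\in(0,1)$ there are $c>0$ and $n_0$, depending on $q$ and $\beta$, such that for $n\ge n_0$ the following holds with probability at least $1-\beta$. For every $1\le t\le q$, every group $W$ of layer $t$, and every pair with $\varepsilon^{(t)}_{ab}\ge D^tn^{-1/3}$,*
$$|g_W(a)-g_W(b)|\ge c\,\varepsilon^{(t)}_{ab}.$$

*Proof.* Constants may now depend on $\beta$. We use induction on $t$ and allow a failure probability of $\beta/q$ at each step. There are boundedly many groups and pairs, so we fix $W$ in layer $t$ and one pair $a,b$. By Lemma 4.2 with a small constant $\gamma$, it suffices to show that
$$s_{ab}(W)\ge c\,\varepsilon^{(t)}_{ab}\qquad\text{and}\qquad s_{ab}(W)\ge C_1d_{ab}/\sqrt n \tag{5}$$
outside an event of any prescribed small probability. If $d_{ab}\ge D$, this follows from Lemma 4.1 for large $n$.

Suppose that $d_{ab}<D$. Let $S$ attain the maximum in Definition 4.3, and let $\kappa$ be the corresponding product. Then $\kappa\,\delta_{ab}(S)\ge\varepsilon_{ab}^{(t)}$ and $\delta_{ab}(S)<D$. So $\kappa$, and with it each of its factors, is at least $D^{t-1}n^{-1/3}$. When $t=1$ this forces $S=[k]$.

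If $S=[k]$, put $f\equiv1$. Otherwise $t\geq2$, and we index the groups of layer $t-1$ as $W_{xy}$ with $(x,y)\in[q]^2$. For a node $v$ of layer $t$, and for $x\in S$ and $y\notin S$, define
$$f_{xy}(\xi_v)=\frac{\xi_{vW_{xy}}-g_{W_{xy}}(y)}{g_{W_{xy}}(x)-g_{W_{xy}}(y)},\qquad f=1-\prod_{x\in S}\Big(1-\prod_{y\notin S}f_{xy}\Big).$$
The induction hypothesis is an event in $\mathcal A_{t-1}$. On it $|f_{xy}|\le C/\varepsilon^{(t-1)}_{xy}$, and hence $|\kappa f|\le C$.

Given $\mathcal A_{t-1}$, the variables $f_{xy}(\xi_v)$ are independent. The mean of $f_{xy}(\xi_v)$ is $1$ if $z_v=x$ and $0$ if $z_v=y$. If $z_v\in S$, the outer factor indexed by $x=z_v$ has mean zero. If $z_v\notin S$, every inner product has mean zero. Therefore
$$\mathbb E[f(\xi_v)\mid\mathcal A_{t-1}]=\mathbf 1\{z_v\in S\}.$$

Let $F_y=\sum_{v\in W:\,z_v=y}\kappa f(\xi_v)$. Its summands are bounded and conditionally independent. Their number has mean $n\pi_y/M$ and variance at most $n$. By Chebyshev's inequality, outside an event of any prescribed small probability,
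$$\Big|F_y-\frac{\kappa n\pi_y}{M}\mathbf 1\{y\in S\}\Big|\le C\sqrt n\qquad\text{for all }y\in[k].$$

Let $\ell$ attain the maximum in $\delta_{ab}(S)$. The color is constant on each cell $A$, so $f$ takes a single value $f(A)$ there. Using $|\Delta_y^{(\ell)}|\le D\sqrt{\rho_\ell/n}$, we obtain
$$Cs_{ab}(W)\sqrt{n\rho_\ell}\ \ge\ \Big|\sum_A\kappa f(A)\Gamma_{A\ell}\Big|=\Big|\sum_yF_y\Delta_y^{(\ell)}\Big|\ \ge\ \frac{\kappa\,\delta_{ab}(S)}M\sqrt{n\rho_\ell}-C\sqrt{\rho_\ell}.$$
Thus $s_{ab}(W)\ge c\,\varepsilon^{(t)}_{ab}-C/\sqrt n$. Since $\varepsilon^{(t)}_{ab}\ge n^{-1/3}$ and $d_{ab}<D$, both parts of (5) hold for large $n$. ∎

## 5 Power of the test against underfitted models

Define the *signal* of a $q$-regular model by
$$\Lambda=n\,\min_{a\in[k]}\ \prod_{b\ne a}\varepsilon_{ab}^2 .$$

**Theorem 5.1 (Selection of the number of blocks).** *For every $q\ge2$ and $\beta\in(0,1)$ there is a constant $C=C(q,\beta)$ with the following property. Let $G\sim\mathrm{LSBM}(n,\pi,\theta)$ be $q$-regular with $k$ blocks, and let $\alpha\in(0,1/2]$. If*
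$$\Lambda\ge C\sqrt{n\log(1/\alpha)},$$
*then with probability at least $1-\beta$ all of $H_1,\dots,H_{k-1}$ are rejected at level $\alpha$. Consequently*
$$\mathbb P(\hat k=k)\ge1-\alpha-\beta .$$

*Proof.* By Theorem 3.2 it suffices to prove the first claim, and we may assume $k\ge2$. Since $\Lambda\le n$, a large $C$ forces $n$ to be as large as we need. In particular, the table of order $q$ occurs in (2). We also have $\Lambda\ge\sqrt n$, so every pair satisfies $\varepsilon_{ab}\ge n^{-1/4}\ge D^qn^{-1/3}$.

Apply Lemma 4.4 with $\beta/3$, Chebyshev's inequality, and Lemma 3.1. With probability at least $1-\beta$,
$$|g_W(a)-g_W(b)|\ge c\,\varepsilon_{ab},\qquad N_a\ge cn,\qquad\|X-\bar X\|_F\le C'\sqrt n$$
for all $a\neq b$ and all groups $W$ of layer $q$. Here $c$ and $C'$ depend on $q$ and $\beta$. We work on this event.

Let $W_1,\dots,W_{2q}$ be the groups whose signs define the table. For each block $a$, define a function of the first $q$ signs by
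$$f'_a(\xi)=\prod_{b\in[k]\setminus\{a\}}\frac{\xi_{W_b}-g_{W_b}(b)}{g_{W_b}(a)-g_{W_b}(b)} .$$
By independence, its mean under $\mathbf p'_y$ is $\mathbf 1\{y=a\}$. Its modulus is at most a constant times $\prod_{b\ne a}\varepsilon_{ab}^{-1}\le\sqrt{n/\Lambda}$. Define $f''_a$ in the same way from $W_{q+1},\dots,W_{q+k}$.

Let $F'$ and $F''$ be the $2^q\times k$ matrices with these functions as columns. Lemma 3.1 gives
$$(F')^\top\bar XF''=\operatorname{diag}(N_1,\dots,N_k).$$
The $k$-th singular value of $\bar X$ is therefore at least $\min_aN_a/(\|F'\|\,\|F''\|)\ge c\Lambda$. Hence
$$R_{k-1,q}\ge c\Lambda-C'\sqrt n .$$
For large $C$ this exceeds $\sqrt n\,\big(1+\sqrt{\log(q^2/\alpha)}\big)$. Then $p_1\le\dots\le p_{k-1}\le\alpha$. ∎

**Remark 5.2.** The rule $\hat k$ does not depend on the regularity constant of the model. The theorem also holds for a fixed assignment with block sizes $n_y$, taking $\pi_y=n_y/n$. Indeed, the law of $z$ was used only through the mean $n\pi_y/M$ and the variance of the number of nodes of block $y$ in a group.

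For fixed positive parameters with distinct rows $(\theta_{ay})_y$, every $d_{ab}$ is of order $\sqrt n$, so $\Lambda=n$ for large $n$. Then $\hat k$ is consistent whenever $\alpha\to0$ and $\log(1/\alpha)=o(n)$. This covers the setting of Almendra-Hernández et al. (2025), including Example 2.4. For edge probabilities $B/n$, with $B$ fixed and positive and with distinct expected degrees, $\Lambda$ is again of order $n$, however small the average degree.

## 6 The detection threshold for merged blocks

For two laws of the network write $V(\mathbb P,\mathbb Q)=\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2$. By the Cauchy–Schwarz inequality, every event $E$, possibly depending on auxiliary randomness, satisfies
$$\mathbb P(E)\le\sqrt{\mathbb Q(E)\,V(\mathbb P,\mathbb Q)} . \tag{6}$$
In both constructions below, the merged assignment $\tilde z$ has the same law under $\mathbb P$ and $\mathbb Q$. By Jensen's inequality it suffices to bound $V$ conditionally on $\tilde z$.

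The first bound is a second moment computation in the manner of Mossel et al. (2015) and Cammarata and Ke (2023), who treat a one-block null.

**Proposition 6.1.** *Let $\mathbb P$ be a $q$-regular LSBM with $k$ blocks, and let $a\neq b$ satisfy $d_{ab}\le c$. There is an LSBM $\mathbb Q$ with $k-1$ blocks such that*
$$V(\mathbb P,\mathbb Q)\le\exp\{C(n\delta_{ab}^4+d_{ab}^2)\}.$$

*Proof.* Condition on $\tilde z$, and let $U$ be the merged block. Put $w=\pi_a/(\pi_a+\pi_b)$ and $s_u=\mathbf 1\{z_u=a\}-w$ for $u\in U$. These variables are independent, centered and bounded by $1$. With $\Delta_y=\theta_{ay}-\theta_{by}$, set $\Delta_0=w\Delta_a+(1-w)\Delta_b$ and $\Delta_*=\Delta_a-\Delta_b$. For $u,v\in U$ and $y\notin\{a,b\}$,
$$\theta_{z_uy}=\bar\theta_y+s_u\Delta_y,\qquad \theta_{z_uz_v}=\bar\theta_0+(s_u+s_v)\Delta_0+s_us_v\Delta_*,$$
where $\bar\theta_y$ and $\bar\theta_0$ are the averaged laws. Let $\mathbb Q$ be the merged model with these averaged laws. We have $\|\Delta_0\|_n\le q\delta_{ab}$, $\|\Delta_y\|_n\le q\delta_{ab}$ for $y\notin\{a,b\}$, and $\|\Delta_*\|_n\le2d_{ab}$.

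For a dyad with law $\bar\theta$ under $\mathbb Q$, write $\langle\Delta,\Delta'\rangle=\sum_\ell\Delta^{(\ell)}\Delta'^{(\ell)}/\bar\theta^{(\ell)}$. Regularity gives $|\langle\Delta,\Delta'\rangle|\le q^2\|\Delta\|_n\|\Delta'\|_n/n$. The product of the likelihood ratios of $\bar\theta+\Delta$ and $\bar\theta+\Delta'$ has $\mathbb Q$-expectation $1+\langle\Delta,\Delta'\rangle\le e^{\langle\Delta,\Delta'\rangle}$.

Let $s'$ be an independent copy of $s$, and put $Y=\sum s_u$, $Y'=\sum s'_u$ and $Z=\sum s_us'_u$. Multiplying over dyads gives $V\le\mathbb Ee^{\Xi}$, where
$$\Xi=\lambda Z+\langle\Delta_0,\Delta_0\rangle YY'+\langle\Delta_0,\Delta_*\rangle Z(Y+Y')+\tfrac12\langle\Delta_*,\Delta_*\rangle Z^2+O(d_{ab}^2)$$
and
$$\lambda=|U|\langle\Delta_0,\Delta_0\rangle+\sum_{y\notin\{a,b\}}n_y\langle\Delta_y,\Delta_y\rangle\le C\delta_{ab}^2 .$$
Here the sum over $u<v$ in $U$ was written as half the sum over all ordered pairs, and the $O(d_{ab}^2)$ term removes the diagonal. Thus
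$$\Xi\le\lambda Z+Cd_{ab}^2\Big(1+\frac{Y^2+Y'^2+Z^2}n\Big).$$
Hoeffding's lemma gives $\mathbb Ee^{tZ}\le e^{nt^2/2}$. Integrating against a Gaussian gives $\mathbb Ee^{tZ^2/n}\le(1-2t)^{-1/2}\le e^{2t}$ for $0\le t\le1/4$. The same bounds hold for $Y$ and $Y'$. For small $d_{ab}$, Hölder's inequality with four factors yields $V\le\exp(2n\lambda^2+Cd_{ab}^2)$. ∎

The product in $\Lambda$ is also necessary. Call a set $I\subsetneq[k]$ of $r\ge2$ blocks *collinear* if $\theta_{ab}$ is the same for all $a,b\in I$ and
$$\theta_{ay}=\vartheta_y+\tau_a\Delta_y\qquad(a\in I,\ y\notin I).$$
Here $\vartheta_y,\Delta_y\in\mathbb R^L$ with $\max_y\|\Delta_y\|_n=1$, and the $\tau_a$ are distinct reals in an interval of length $1$. For $a,b\in I$ we then have $d_{ab}=|\tau_a-\tau_b|$ and $\delta^I_{ab}\ge d_{ab}/q$. Put
$$\eta_I=\min_{a\in I}\prod_{b\in I\setminus\{a\}}d_{ab}^2 .$$

We use moment matching, as Wu and Yang (2020) do for Gaussian mixtures, together with the Gauss quadrature theorem (Gautschi, 2004, Section 1.4). That theorem states that a probability measure $\mu$ with $r$ atoms admits a probability measure $\nu$ with $r-1$ atoms in their convex hull such that, for smooth $f$,
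$$\Big|\int f\,d\mu-\int f\,d\nu\Big|\le\frac{\sup|f^{(2r-2)}|}{(2r-2)!}\,\min_p\int p^2d\mu . \tag{7}$$
The supremum is over the convex hull, and the minimum is over monic polynomials of degree $r-1$.

**Proposition 6.2.** *Let $\mathbb P$ be a $q$-regular LSBM with $k$ blocks and a collinear set $I$. There is an LSBM $\mathbb Q$ with $k-1$ blocks such that $V(\mathbb P,\mathbb Q)\le\exp(Cn\eta_I^2)$.*

*Proof.* Let $\mu$ give $\tau_a$ a mass proportional to $\pi_a$, and take $\nu$ from (7). Define $\mathbb Q$ by replacing the blocks of $I$ with $r-1$ blocks at the atoms of $\nu$, dividing the total mass of $I$ according to $\nu$.

Translate the $\tau_a$, adjusting $\vartheta_y$ accordingly, so that the heaviest atom of $\nu$ is at $0$. Then all atoms lie in $[-1,1]$. Each $\vartheta_y$ is a convex combination of the $\theta_{ay}$, so $\vartheta_y^{(\ell)}\ge\rho_\ell/q$. The polynomials $p(\tau)=\prod_{b\in I\setminus\{a\}}(\tau-\tau_b)$ show that the minimum in (7) is at most $\eta_I$. Hence the $j$-th moments of $\mu$ and $\nu$ differ by at most $\binom j{2r-2}\eta_I\le2^j\eta_I$.

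Condition on the assignment with $I$ merged into a block $U$. The two models differ only in the rows $(G_{uv})_{v\notin U}$ for $u\in U$. These rows are independent of one another and of the remaining dyads. The likelihood ratio of a row at position $\tau$ to a row at position $0$ is
$$\prod_{v\notin U}(1+\tau Y_v)=\sum_{j\geq0}\tau^je_j,\qquad Y_v=\Delta^{(G_{uv})}_{z_v}\big/\vartheta^{(G_{uv})}_{z_v},$$
where $e_j$ is the $j$-th elementary symmetric polynomial in the $Y_v$. At position $0$ the $Y_v$ are independent and centered, with $\sum_v\mathbb E_0Y_v^2\le q^2$. So the $e_j$ are orthogonal and $\mathbb E_0e_j^2\le q^{2j}/j!$.

Let $\mathcal L_\mu$ and $\mathcal L_\nu$ be the averages of this likelihood ratio under $\mu$ and $\nu$. The atom at $0$ gives $\mathcal L_\nu\ge1/r$. The contribution of one row to $V$ is therefore
$$1+\mathbb E_0\frac{(\mathcal L_\mu-\mathcal L_\nu)^2}{\mathcal L_\nu}\le1+r\eta_I^2\sum_j\frac{(4q^2)^j}{j!}\le1+C\eta_I^2 .$$
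Multiplying over at most $n$ rows completes the proof. ∎

Call a pair $\{x,y\}$ *resolved* if $\varepsilon_{xy}^{(q-1)}\ge1/q$. This holds, for instance, if $d_{xy}\ge D$, or if the expected degrees differ in the sense that $\delta_{xy}([k])\ge1/q$. Resolved blocks need not be consistently recoverable. Call a rule $\check k$ *$\alpha$-valid* if, for each $j$, it exceeds $j$ with probability at most $\alpha$ under every LSBM with $j$ blocks. By Theorem 3.2, $\hat k$ is $\alpha$-valid.

**Theorem 6.3 (Detection threshold).** *For every $q\geq2$ and $\beta\in(0,1)$ there are constants $C=C(q,\beta)$ and $c=c(q)>0$ with the following property. Let $e^{-n/C}\le\alpha\le1/2$ and put $\Lambda_*=\sqrt{n\log(1/\alpha)}$. Consider a $q$-regular LSBM with $k$ blocks and a set $I$ of $r\geq2$ blocks such that every pair not contained in $I$ is resolved.*

*(i) We have $\mathbb P(\hat k=k)\ge1-\alpha-\beta$ in each of the following cases:*

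- *$I=\{a,b\}$, and either $n\delta_{ab}^2\ge C\Lambda_*$ or $d_{ab}\ge D$;*
- *$I$ is collinear and $n\eta_I\ge C\Lambda_*$;*
- *$\delta^I_{ab}\ge C\,(\log(1/\alpha)/n)^{1/(4r-4)}$ for all distinct $a,b\in I$.*

*(ii) Every $\alpha$-valid rule, whatever its running time, has $\mathbb P(\check k\ge k)\le\alpha^{1/3}$ in each of the following cases:*

- *$I=\{a,b\}$, and both $n\delta_{ab}^2\le c\Lambda_*$ and $d_{ab}\le c$;*
- *$I$ is collinear and $n\eta_I\le c\Lambda_*$.*

*Proof.* (i) Let $a,b\in I$. In Definition 4.3 with $t=q$, take $S=I$ or $S=\{y\}$ with $y\notin I$. Every pair in the product is then resolved, so $\varepsilon_{ab}\ge q^{-q^2}(1\wedge\delta^I_{ab})$. Moreover $\varepsilon_{ab}=1$ if $d_{ab}\ge D$, and $\varepsilon_{xy}\ge1/q$ for every resolved pair. Hence, for some $c'=c'(q)>0$,
$$\Lambda\ge c'n\min_{a\in I}\prod_{b\in I\setminus\{a\}}(1\wedge\delta^I_{ab})^2,$$
and $\Lambda\ge c'n$ if $I=\{a,b\}$ and $d_{ab}\ge D$. The assumption on $\alpha$ gives $n\ge\sqrt C\Lambda_*$. In each of the three cases, a large $C$ therefore ensures the hypothesis of Theorem 5.1.

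(ii) Since $\log(1/\alpha)\ge\log2$, for small $c$ Proposition 6.1 or 6.2 gives a model $\mathbb Q$ with $k-1$ blocks and $V(\mathbb P,\mathbb Q)\le\alpha^{-1/3}$. Validity gives $\mathbb Q(\check k\ge k)\le\alpha$. Now apply (6). ∎

Equally spaced collinear blocks show that the exponent $1/(4r-4)$ cannot be improved. The lower bounds also apply to rules that are only asymptotically valid. For example, if $n\delta_{ab}^4\to0$ and $d_{ab}\to0$, then $V\to1$, and no estimator is consistent under both $\mathbb P$ and $\mathbb Q$.

**Example 6.4.** Take a simple graph with uniform $\pi$ on three blocks and edge probabilities
$$\rho\begin{pmatrix}1&1&1+\gamma\\1&1&1\\1+\gamma&1&3\end{pmatrix},\qquad \frac1n\le\rho\le\frac14,\quad0<\gamma\le1 .$$
This model is $4$-regular, and block 3 is resolved from the others by its expected degree. Also $\delta_{12}\asymp d_{12}\asymp\gamma\sqrt{n\rho}$. For fixed $\alpha$, the threshold for finding all three blocks is $\gamma\asymp n^{-3/4}\rho^{-1/2}$. This is $n^{-3/4}$ in the dense case and $n^{-1/4}$ at bounded degree.

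**Remark 6.5 (Comparison with earlier results).** Theorem 6.3 selects $k$ correctly at total distances as small as a multiple of $n^{-1/4}$. The closest earlier results compare as follows in regular models.

- Almendra-Hernández et al. (2025) consider $d_{ab}\asymp\sqrt n$.
- Cerqueira et al. (2026) prove consistency of penalized maximum likelihood for edge probabilities $\rho B$, with $B$ fixed and $n\rho\to\infty$, so that $d_{ab}\to\infty$. Their convergence is almost sure and they allow zeros in $B$; we claim neither.
- Jin et al. (2023) assume $|\lambda_k|/\sqrt{\lambda_1}\ge C\sqrt{\log n}$, where the $\lambda_j$ are the eigenvalues of the mean matrix ordered by modulus. Replacing the rows of block $a$ by those of block $b$ lowers the rank below $k$. So this ratio is $O(d_{ab})$, and their condition requires $d_{ab}\gtrsim\sqrt{\log n}$. Their lower bound is a worst-case statement for the degree-corrected model and does not conflict with Theorem 5.1.
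- Zhang and Amini (2023) work with degrees of order at least $\log n$ and consistent estimates of the assignment.
- Yanchenko et al. (2026) obtain finite-sample validity by maximizing the null likelihood exactly. Their power statement for $k-1$ against $k$ blocks assumes a fixed full-rank $B$ and $n\rho^2/\log^2n\to\infty$.
- For $k=L=2$, Theorem 6.3 recovers the phase transition of Cammarata and Ke (2023) in the two-block SBM, now with a finite-sample level. To our knowledge it is the first such result for a null hypothesis with more than one block.

## 7 Discussion

Choosing the smallest model that is not rejected is a rate-optimal way to count nearly coincident blocks, provided the test is the rank test (2). Neither validity at every sample size nor ignorance of the remaining blocks costs more than a constant factor.

The results have several limits. The power theory concerns labeled models with boundedly many blocks and labels, so Poisson counts are covered only after discretization. The constants grow very quickly with $q$. We have run no simulations and do not claim that Algorithm 1 is efficient at moderate $n$. The proof of Theorem 3.2, however, applies to any two descriptions of the held-out nodes computed from their dyads to disjoint node sets, by rules learned on the other nodes. More practical choices therefore keep the same level.

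Two questions remain open. For a pair with negligible noncentrality, Theorem 6.3 does not decide the range $c<d_{ab}<D$, where one expects a threshold of Kesten–Stigum type. For three or more close blocks, we have shown that $\Lambda$ is optimal for collinear sets, and hence in the worst case, but not at every configuration. Tables of higher order, which carry the tensor rank constraints of latent class models, may do better for blocks in general position.
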